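# Lower semi-continuity of the Pareto solution map for linear objectives on convex sets: a homotopy criterion, an algorithm, and undecidability at a point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Pareto solutions of a linear vector objective on a closed convex set survive all small convex perturbations of the objective and of the set. If the range of the objective meets the interior of the ordering cone, they are the solutions with a local approximate fixed point property. This characterizes lower semi-continuity of the Pareto solution map for linear semi-infinite problems whose constraints are all the supporting half-spaces of a convex body. Every continuous map between spheres yields such a problem, whose solution map is lower semi-continuous exactly when the map is not null-homotopic. For semialgebraic data, lower semi-continuity at these problems is decidable. Stability of one given Pareto solution is undecidable, already for 11 criteria and 15 variables. The sphere examples and the undecidability persist under all quasiconvex perturbations if the ordering cone has no half-line factor.

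**Keywords:** Semi-infinite vector optimization; Pareto solution map; Lower semi-continuity; Homotopy groups of spheres; Undecidability

## 1. Introduction

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with $\operatorname{int}K\neq\emptyset$. Write $y\preceq y'$ if $y'-y\in K$, and $y\prec y'$ if $y'-y\in\operatorname{int}K$. A map $f:\mathbb R^n\to\mathbb R^m$ is *$K$-quasiconvex* if every set $\{x\mid f(x)\preceq y\}$ is convex. It is *$K$-convex* if $\{(x,y)\mid f(x)\preceq y\}$ is convex. Following Chuong [6], we study
$$\min{}_K\ f(x)\quad\text{s.t.}\quad g(x,t)\le0\quad\forall t\in T,\tag{1.1}$$
where $T$ is any set, $f$ is continuous and $K$-quasiconvex, and each $g(\cdot,t)$ is continuous and quasiconvex.

The parameters $p=(f,g)$ form a space $P$. Convergence in $P$ means uniform convergence of $f$ on $B$ and of $g$ on $B\times T$, for every bounded set $B$. Let $P_c\subset P$ consist of the problems with a $K$-convex objective.

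Let $C(p)$ be the feasible set. The set $\mathcal S(p)$ of *efficient* (Pareto) solutions consists of the $\bar x\in C(p)$ for which no $x\in C(p)$ has $f(x)\preceq f(\bar x)$ and $f(x)\ne f(\bar x)$. A solution $\bar x\in\mathcal S(p)$ is *stable relative to* $P'\subset P$ if $\operatorname{dist}(\bar x,\mathcal S(p'))\to0$ as $p'\to p$ in $P'$. The map $\mathcal S$ is *lower semi-continuous* (lsc) at $p$ relative to $P'$ if all solutions are stable.

In scalar linear semi-infinite programming with all coefficients perturbed, the solution map is lsc exactly when the feasible set map is lsc and the solution is unique [4]. Todorov [16] studied the linear vector case, and Lucchetti and Miglierina [14] studied convergent sequences of convex problems. Necessary conditions and sufficient conditions under arbitrary continuous perturbations of the objective appear in [7,17], and convex problems without compactness are treated in [8]. Chuong [6] proved that $\mathcal S$ is lsc at $p$ relative to $P$ if $C(\cdot)$ is lsc at $p$ and every $\bar x\in\mathcal S(p)$ satisfies a scalarization condition equivalent to
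$$F(\bar x):=\{x\in C(p)\mid f(x)=f(\bar x)\}=\{\bar x\}.\tag{U}$$

Our aim is to find the exact replacement for (U). We obtain it for linear objectives when the feasible set may be perturbed arbitrarily among convex sets. In semi-infinite form, call a problem *canonical* if it reads
$$\min{}_K\ f(x)\quad\text{s.t.}\quad\langle t,x\rangle\le1\quad\forall t\in T:=\operatorname{bd}C^\circ.\tag{1.2}$$
Here $f$ is linear with $f(\mathbb R^n)\cap\operatorname{int}K\ne\emptyset$, and $C^\circ$ is the polar of a compact convex set $C$ with $0\in\operatorname{int}C$. Let $P_b\subset P_c$ consist of the problems obtained from (1.2) by replacing $1$ with a continuous function $b(t)$. For canonical problems, relative to either $P_b$ or $P_c$, we prove the following.

- A solution is stable if and only if it has a local approximate fixed point property (Theorem 3.1 and Corollary 3.3).
- Every homotopy class of maps between spheres occurs as the invariant that determines lower semi-continuity of some problem (Theorem 3.6).
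- For semialgebraic data, lower semi-continuity is decidable (Theorem 4.1), but stability of a given solution is undecidable (Theorem 4.2).

The last statement rules out any algorithmically checkable criterion for stability of a solution. It remains true relative to the whole space $P$, as does Theorem 3.6, when $K$ has no half-line factor. This includes the Lorentz cones of dimension at least three and the semidefinite cones of order at least two. For nonlinear objectives we prove only the sufficiency of our condition.

The stability notion goes back to Fort's essential fixed points [10]. The closest use of homotopy theory known to us is by Franek and Krčál [11]. They related robust solvability of equations to the extension problem and deduced undecidability from [3]. We use the same source of undecidability, but our data are convex and our question is local.

Section 2 introduces the fixed point property and four lemmas. Section 3 contains the characterizations and examples. Section 4 treats the two decision problems.

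## 2. Preliminaries and auxiliary results

We write $B(x,\delta)$ for a closed Euclidean ball, $\mathbb B^d$ and $\mathbb S^{d-1}$ for the unit ball and sphere of $\mathbb R^d$, and $\operatorname{proj}_C$ for the metric projection. Fix $e\in\operatorname{int}K$ and $\theta_0\in\operatorname{int}K^*$, where $K^*$ is the dual cone. Put
$$\Theta=\{\theta\in K^*\mid\langle\theta,e\rangle=1\},\qquad h(y)=\min\{s\mid y\preceq se\},\qquad M_\lambda y=y+\lambda\langle\theta_0,y\rangle e.$$
The function $h$ is sublinear and nondecreasing, and $y\prec y'$ implies $h(y)<h(y')$. For $\lambda>0$, the invertible map $M_\lambda$ sends $K\setminus\{0\}$ into $\operatorname{int}K$. It is a form of Henig's dilation [12].

A *pair* $(f,C)$ consists of a continuous $K$-quasiconvex map and a nonempty closed convex set. Its efficient set is $\mathcal S(f,C)$. Its weakly efficient set $\mathcal S^w(f,C)$ consists of the $\bar x\in C$ for which no $x\in C$ has $f(x)\prec f(\bar x)$. As in (U), put $F(x)=\{x'\in C\mid f(x')=f(x)\}$.

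We write $(f_k,C_k)\to(f,C)$ if $f_k\to f$ uniformly on bounded sets and $C_k\to C$ in the Painlevé–Kuratowski sense. In that case $\operatorname{proj}_{C_k}\to\operatorname{proj}_C$ uniformly on bounded sets [15, Chapter 4].

We use four known facts.

- **(F1)** (Cellina [5].) Let $\Psi$ map a compact metric space to nonempty convex subsets of a compact convex set $D$, with closed graph. Then there are continuous maps into $D$ whose graphs lie in any prescribed neighborhood of $\operatorname{gph}\Psi$.
- **(F2)** (Partition of unity.) A multifunction $\Psi$ on a metric space with nonempty convex values in $\mathbb R^n$ has a continuous selection if every set $\{y\mid x\in\Psi(y)\}$ is open.
- **(F3)** (Borsuk's homotopy extension theorem.) A continuous map from a closed subset of a compact metric space into a sphere extends to the whole space whenever some homotopic map does. In particular, null-homotopic maps extend. A map with empty domain counts as null-homotopic.
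- **(F4)** (Benoist, Borwein and Popovici [2].) If $f$ is $K$-quasiconvex, then $\langle\theta,f\rangle$ is quasiconvex for every extreme point $\theta$ of $\Theta$.

**Definition 2.1.** A point $\bar x\in C$ is *movable* for $(f,C)$ if there is $\delta>0$ such that, for every $\varepsilon>0$, some continuous map $r:C\cap B(\bar x,\delta)\to C$ satisfies
$$f(r(x))\preceq f(x)+\varepsilon e\quad\text{and}\quad\|r(x)-x\|\ge\delta\qquad\text{for all }x.\tag{2.1}$$
Otherwise $\bar x$ is *pinned*.

Thus $\bar x$ is pinned if continuous maps that barely worsen the objective must have approximate fixed points near $\bar x$.

**Remark 2.2.** The definition does not depend on $e$, and the movable points form a relatively open subset of $C$. By quasiconvexity we may *shorten* $r$, moving $r(x)$ toward $x$ along their segment. Hence we may take $\delta$ as small as we like and assume $\|r(x)-x\|=\delta$.

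An efficient point satisfying (U) is pinned. Otherwise the shortened points $r(\bar x)$ would cluster, as $\varepsilon\to0$, at a second point of $F(\bar x)$.

The first lemma turns the local maps in (2.1) into global ones.

**Lemma 2.3.** *Let $f$ be linear and $\bar x$ movable. There is $c>0$ such that, for every $D=C\cap B(\bar x,R)$ with $R\ge1$ and every $\varepsilon>0$, some continuous $\sigma:f(D)\to D$ satisfies*
$$f(\sigma(y))\preceq y+\varepsilon e\quad\text{and}\quad\|\sigma(y)-\bar x\|\ge c\qquad\text{for all }y.$$

**Proof.** Take $\delta\le1/2$ and shortened maps in (2.1), so that their values lie in $D$. For $y\in f(D)+K$, let $s(y)$ be the point of $Z(y)=\{x\in D\mid f(x)\preceq y\}$ nearest to $\bar x$. Put $\rho(y)=\|s(y)-\bar x\|$.

The function $\rho$ is convex, so it is continuous on the open set $f(D)+\operatorname{int}K$. By compactness and uniqueness of nearest points, $s$ is continuous there too. Write $y^+=y+\frac\varepsilon2e$, and choose $\varepsilon'\in(0,\varepsilon/2]$ such that
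$$\rho(y^++\varepsilon'e)\ge\rho(y^+)-\delta/8\qquad\forall y\in f(D).$$

Let $r$ satisfy (2.1) for $\varepsilon'$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\delta/4]$ and to $0$ on $[\delta/2,\infty)$. Define
$$\sigma(y)=s(y^+)+\chi(\rho(y^+))\big(r(s(y^+))-s(y^+)\big),$$
where the second term is zero if $\rho(y^+)\ge\delta/2$. Then $\sigma$ is continuous and $\sigma(y)\in Z(y^++\varepsilon'e)$.

If $\rho(y^+)\le\delta/4$, then $\|\sigma(y)-\bar x\|\ge3\delta/4$. Otherwise $\|\sigma(y)-\bar x\|\ge\rho(y^++\varepsilon'e)\ge\delta/8$. So $c=\delta/8$ works. $\square$

Such maps need have no convexity properties. Nevertheless, convex perturbations can confine the efficient set near their range.

**Lemma 2.4.** *Let $f$ be linear and onto, let $D$ be a nonempty compact convex set, and let $D_0\subset D$. Suppose that for every $\varepsilon>0$ there is a continuous $\sigma:f(D)\to D_0$ with $f(\sigma(y))\preceq y+\varepsilon e$. Then for every $\eta>0$ there is a compact convex set $D'$ within Hausdorff distance $\eta$ of $D$ such that $\mathcal S(f,D')\subset D_0+\eta\mathbb B^n$.*

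**Proof.** Let $J$ be a linear right inverse of $f$. Put $Y=f(D)$ and $\beta=\eta/(3\|J\|)$. Choose $M=M_\lambda$, $\lambda>0$, with $\|My-y\|\le\beta$ on $Y$.

Let $E$ be the set of $y\in Y$ for which $My$ is weakly minimal in $MY$. It is compact and consists of minimal points of $Y$. By compactness there is $\varepsilon>0$ such that
$$y,y'\in Y,\quad\operatorname{dist}(y,E)\le\varepsilon,\quad y'\preceq y+\varepsilon e\quad\Longrightarrow\quad\|y'-y\|\le\beta.\tag{2.2}$$
Take $\sigma$ for this $\varepsilon$.

Let $Y'$ be a strictly convex compact body with $MY\subset\operatorname{int}Y'$, and let $\Sigma$ be its compact set of weakly minimal points. As $Y'\to MY$, the sets $\Sigma$ accumulate only on $ME$. So we can choose $Y'$ such that $\pi(y)=\operatorname{proj}_Y(M^{-1}y)$ satisfies
$$\operatorname{dist}(\pi(y),E)\le\varepsilon,\qquad\|y-\pi(y)\|\le2\beta\qquad\forall y\in\Sigma.$$
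For $y\in\Sigma$ put
$$\sigma'(y)=\sigma(\pi(y))+J\big(y-f(\sigma(\pi(y)))\big).$$
This map is continuous and $f(\sigma'(y))=y$. By (2.2), $\|\sigma'(y)-\sigma(\pi(y))\|\le\eta$.

The set $D''=\{x+J(Mf(x)-f(x))\mid x\in D\}$ is within Hausdorff distance $\eta$ of $D$, and $f(D'')=MY$. Hence
$$D'=\operatorname{conv}\big(\sigma'(\Sigma)\cup D''\big)$$
is compact, is within distance $\eta$ of $D$, and satisfies $\Sigma\subset f(D')\subset Y'$.

Let $x\in\mathcal S(f,D')$. Some minimal point $y$ of $Y'$ has $y\preceq f(x)$. Since $y\in\Sigma\subset f(D')$, efficiency gives $f(x)=y$. Now $y$ is an extreme point of $Y'$ and $y\notin f(D'')$. A convex combination of points of $\sigma'(\Sigma)\cup D''$ representing $x$ can therefore involve only $\sigma'(y)$. Thus $x=\sigma'(y)\in D_0+\eta\mathbb B^n$. $\square$

We say that $K$ has a *half-line factor* if it is linearly isomorphic to $\mathbb R_+\times K'$ for some cone $K'$. Without such a factor, quasiconvex perturbations of a linear surjection cannot develop plateaus. This resembles the rigidity of $\delta$-monotone maps [13].

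**Lemma 2.5.** *Suppose that $K$ has no half-line factor. Let continuous $K$-quasiconvex maps $f_k$ converge, uniformly on bounded sets, to a linear surjection $f$. Fix an open ball $U$ and $\mu>0$. Then for all large $k$, all $\theta\in\operatorname{ext}\Theta$ and all distinct $x,x'\in U$,*
$$\langle\theta,f(x'-x)\rangle\le-\mu\|x'-x\|\quad\Longrightarrow\quad\langle\theta,f_k(x')\rangle<\langle\theta,f_k(x)\rangle.\tag{2.3}$$

**Proof.** Let $\Xi=\operatorname{cl}\operatorname{ext}\Theta$. By (F4) and passage to limits, $\langle\theta,f_k\rangle$ is quasiconvex for every $\theta\in\Xi$.

*Step 1: the weak inequality.* Assume the left side of (2.3), and prolong $[x,x']$ to a segment $[x,x'']$ of length $\operatorname{diam}U$. For large $k$, uniformly in $x,x'$ and $\theta\in\Xi$, we have $\langle\theta,f_k(x'')\rangle<\langle\theta,f_k(x)\rangle$. Quasiconvexity gives (2.3) with $\le$ in place of $<$. This holds for every choice of $U$ and $\mu$.

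If equality occurs, the weak inequality for $\mu/2$ shows that $\langle\theta,f_k\rangle$ is constant near $(x+x')/2$. So if the lemma fails, then along a subsequence there are $\theta_k\to\theta$ in $\Xi$ and $x_k\in U$ such that $u=\langle\theta_k,f_k\rangle$ is constant near $x_k$.

*Step 2: two functions share their plateaus.* The set $\Xi\setminus\{\theta\}$ spans $\mathbb R^m$, since otherwise $\mathbb R_+\theta$ would be a direct summand of $K^*$. Choose a basis $\vartheta_1,\dots,\vartheta_m$ from this set and write $\theta_k=\sum_ia_{ik}\vartheta_i$. We may assume that $\lim_ka_{1k}\ne0$ and that the sign of each $a_{ik}$ is independent of $k$. With $u_i=\langle\vartheta_i,f_k\rangle$, we have $u=\sum_ia_{ik}u_i$.

The forms $\ell=\langle\theta,f\rangle$ and $\ell_1=\langle\vartheta_1,f\rangle$ are linearly independent. Choose $v,w$ with
$$\ell(v)=\ell_1(w)=1,\qquad\ell(w)=\ell_1(v)=0.$$
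Enlarge $U$ so that it contains all the sets $x_k+[-1,1]v+[-1,1]w$. Let $W$ be the set of points of $U$ near which $u$ is constant. We claim that, for large $k$, the corresponding set for $u_1$ is also $W$.

The forms $\langle\vartheta_i,f\rangle$ are independent. So Step 1 gives a nonempty open cone of directions along which every $a_{ik}u_i$ is nonincreasing in $U$. If their sum is constant on a ball, each summand is constant there along these directions, and hence is constant on the ball. In particular $u_1$ is constant there. For the converse, apply the same argument to $a_{1k}u_1=u-\sum_{i\ge2}a_{ik}u_i$, using that $\theta,\vartheta_2,\dots,\vartheta_m$ is a basis.

*Step 3: doubling.* Suppose $x_k+[-\rho,\rho]v\subset W$, where $0<\rho\le1/2$. For $z$ near the segment $x_k+[-2\rho,2\rho]w$, Step 1 gives
$$u(x_k+\rho v)\ge u(z)\ge u(x_k-\rho v).$$
The slope needed here depends only on $v$ and $w$, so the threshold for $k$ is independent of $\rho$. The outer terms are equal, and thus $x_k+[-2\rho,2\rho]w\subset W$. Using $u_1$, we get the same implication with $v$ and $w$ interchanged.

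Start with a small $\rho=2^{-j}$ and iterate. Then $u$ is constant on $x_k+[-1,1]v$, or $u_1$ is constant on $x_k+[-1,1]w$. For large $k$ this contradicts $u\to\ell$ and $u_1\to\ell_1$. $\square$

We finish with a family of model problems. Let $m\ge2$, and fix a rational unit vector $\bar y\in-\operatorname{int}K^*$. Identify $\bar y^\perp$ with $\mathbb R^{m-1}$ by a rational orthonormal basis, and let $y^\perp$ be the component of $y$ in this subspace.

Given $\Lambda:\mathbb S^{m-2}\rightrightarrows\mathbb B^d$ with closed graph and nonempty convex values, define $\Gamma$ on $\mathbb S^{m-1}$ by
$$\Gamma(\pm\bar y)=\mathbb B^d,\qquad\Gamma(y)=\Lambda(y^\perp/\|y^\perp\|)\quad\text{for }y\ne\pm\bar y.$$
Put
$$C_\Lambda=\operatorname{conv}\big(\operatorname{gph}\Gamma\cup\tfrac12\mathbb B^{m+d}\big),\qquad f(y,z)=y.\tag{2.4}$$
This is a convex body with $0$ in its interior and $f(C_\Lambda)=\mathbb B^m$. Its fiber over $y\in\mathbb S^{m-1}$ is $\{y\}\times\Gamma(y)$, because $y$ is an extreme point of $\mathbb B^m$. Therefore
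$$\mathcal S(f,C_\Lambda)=\mathcal S^w(f,C_\Lambda)=\{(y,z)\in\operatorname{gph}\Gamma\mid-y\in K^*\}.$$

**Lemma 2.6.** *The following hold for the pair (2.4).*

(a) *If $\Lambda$ has a continuous selection $\tau:\mathbb S^{m-2}\to\mathbb S^{d-1}$ that is null-homotopic, then $(\bar y,0)$ is movable.*

(b) *If $(\bar y,\bar z)$ is movable, there are $c'>0$ and null-homotopic maps $z_j:\mathbb S^{m-2}\to\mathbb R^d\setminus\{\bar z\}$ with $\|z_j-\bar z\|\ge c'$ and the following property. Whenever $\xi_j\to\xi$, all cluster points of the bounded sequence $z_j(\xi_j)$ lie in $\Lambda(\xi)$.*

**Proof.** (a) Extend $\tau$ to a map $\mathbb B^{m-1}\to\mathbb S^{d-1}$. For $y\in\mathbb S^{m-1}$ put $z_\varepsilon(y)=\tau(y^\perp/\max\{\|y^\perp\|,\varepsilon\})$. The point $(y,z_\varepsilon(y))$ is within $2\varepsilon$ of $\operatorname{gph}\Gamma$.

For $y\in\mathbb B^m$, let $\pi(y)$ be the last point of the ray $y-\mathbb R_+e$ in $\mathbb B^m$. The map $\pi$ is continuous. Define
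$$r(y,z)=\operatorname{proj}_{C_\Lambda}\big(\pi(y),z_\varepsilon(\pi(y))\big).$$
Then $f(r(y,z))\preceq y+O(\varepsilon)e$, and the second component of $r$ has norm at least $1-2\varepsilon$. So $(\bar y,0)$ is movable with $\delta=1/4$.

(b) Take $c$ and $\sigma_j$ from Lemma 2.3, with $D=C_\Lambda$ and $\varepsilon=1/j$. Let $\Delta\subset\mathbb S^{m-1}$ be a small closed cap centered at $\bar y$ and contained in $(-K^*)\cap B(\bar y,c/2)$.

Points of $\Delta$ are minimal in $\mathbb B^m$. So if $y_j\to y$ in $\Delta$, all cluster points of $\sigma_j(y_j)$ lie in $\{y\}\times\Gamma(y)$. Consequently, for large $j$, the second component of $\sigma_j$ stays at distance at least $c/4$ from $\bar z$ throughout $\Delta$. Its restriction to the boundary of $\Delta$, identified with $\mathbb S^{m-2}$, is the required map. $\square$

## 3. Lower semi-continuity of the Pareto solution map

The basic characterization needs no compactness.

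**Theorem 3.1.** *Let $(f,C)$ be a pair and $\bar x\in C$. Consider the following statements.*

(a) *The point $\bar x$ is pinned.*

(b) *$\operatorname{dist}(\bar x,\mathcal S^w(f_k,C_k))\to0$ whenever $(f_k,C_k)\to(f,C)$.*

(c) *$\operatorname{dist}(\bar x,\mathcal S(f_k,C_k))\to0$ whenever $(f_k,C_k)\to(f,C)$ and all $f_k$ are $K$-convex.*

(d) *$\operatorname{dist}(\bar x,\mathcal S(f,C_k))\to0$ whenever compact convex sets $C_k$ converge to $C$.*

*Then* (a)$\Rightarrow$(b)$\Rightarrow$(c). *If $f$ is linear and $f(\mathbb R^n)\cap\operatorname{int}K\ne\emptyset$, all four statements are equivalent.*

**Proof.** (a)$\Rightarrow$(b). Suppose that $\mathcal S^w(f_k,C_k)\cap B(\bar x,5\delta)=\emptyset$ along a subsequence, for some $\delta>0$. For large $k$ the set $Q_k=C_k\cap B(\bar x,5\delta)$ is nonempty, and each of its points is strictly dominated in $C_k$. By compactness, finitely many dominating points suffice. Let $D_k$ be the convex hull of these points and $Q_k$. Then $\mathcal S^w(f_k,D_k)$ misses $B(\bar x,5\delta)$.

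For $x\in Q_k$ put
$$\Psi(x)=\operatorname*{argmin}_{z\in D_k}h\big(f_k(z)-f_k(x)\big).$$
This multifunction has closed graph and nonempty convex values. Every $z\in\Psi(x)$ lies in $\mathcal S^w(f_k,D_k)$ and satisfies $f_k(z)\preceq f_k(x)$. By (F1) and uniform continuity of $f_k$ on $D_k$, there is a continuous $s_k:Q_k\to D_k$ with
$$\|s_k(x)-\bar x\|\ge4\delta,\qquad f_k(s_k(x))\preceq f_k(x)+e/k.$$

On $C_k\cap B(\bar x,2\delta)$, shorten $s_k$ to a map $r_k$ with $\|r_k(x)-x\|=2\delta$. For large $k$, the map
$$r=\operatorname{proj}_C\circ\,r_k\circ\operatorname{proj}_{C_k}$$
is defined on $C\cap B(\bar x,\delta)$. The inner projection acts on points of $C\cap B(\bar x,\delta)$, and the outer one on points of $C_k\cap B(\bar x,4\delta)$. Their displacements therefore tend to zero uniformly. Given $\varepsilon>0$, the map $r$ satisfies (2.1) for large $k$, so $\bar x$ is movable.

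(b)$\Rightarrow$(c). The maps $M_{1/k}f_k$ are $K$-convex and converge to $f$. Moreover, $\mathcal S^w(M_{1/k}f_k,C_k)\subset\mathcal S(f_k,C_k)$.

Now let $f$ be linear, with range $V$ meeting $\operatorname{int}K$. Clearly (c)$\Rightarrow$(d).

(d)$\Rightarrow$(a). Take $e\in V$ and replace $(\mathbb R^m,K)$ by $(V,K\cap V)$. This changes neither (a) nor (d), so we may assume that $f$ is onto.

Suppose $\bar x$ is movable, and take $c$ from Lemma 2.3. Apply Lemma 2.4 with
$$D=C\cap B(\bar x,k),\qquad D_0=\{x\in D\mid\|x-\bar x\|\ge c\},\qquad\eta=1/k.$$
The resulting sets $C_k$ converge to $C$, and $\operatorname{dist}(\bar x,\mathcal S(f,C_k))\ge c-1/k$. So (d) fails. $\square$

Call $\bar x\in C$ *regular* if it minimizes $\langle\theta,f\rangle$ over $C$ for no nonzero $\theta\in\operatorname{bd}K^*$.

**Theorem 3.2.** *Suppose that $K$ has no half-line factor, $f$ is linear and onto, and $\bar x\in C$ is regular. Then $\bar x$ is pinned if and only if $\operatorname{dist}(\bar x,\mathcal S(f_k,C_k))\to0$ for all sequences of pairs $(f_k,C_k)\to(f,C)$.*

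**Proof.** The "if" part follows from Theorem 3.1. If $\bar x$ is pinned, that theorem gives $x_k\in\mathcal S^w(f_k,C_k)$ with $x_k\to\bar x$. We show that $x_k$ is efficient for large $k$. Otherwise, along a subsequence, there are $x_k'\in C_k$ with
$$w_k:=f_k(x_k)-f_k(x_k')\in K\setminus\{0\}.$$

We first move $x_k'$ close to $x_k$. Choose $\theta\in\operatorname{ext}\Theta$ with $\langle\theta,w_k\rangle>0$, and put $u=\langle\theta,f_k\rangle$. Let $z$ lie strictly between $x_k$ and $x_k'$. Quasiconvexity gives $f_k(z)\preceq f_k(x_k)$. Since $u<u(x_k)$ near $x_k'$, it also gives $u\le u(x_k)$ near $z$. By Lemma 2.5, for large $k$ the function $u$ has no local maximum in $B(\bar x,1)$. Hence $u(z)<u(x_k)$ when $z$ is close to $x_k$.

We may thus assume that $x_k'\to\bar x$ and $w_k/\|w_k\|\to w\in K\setminus\{0\}$.

The convex set $f(C)-f(\bar x)-\mathbb R_+w$ meets $-\operatorname{int}K$. Otherwise some nonzero $\theta\in K^*$ is nonnegative on it. Then $\langle\theta,w\rangle=0$ and $\bar x$ minimizes $\langle\theta,f\rangle$ over $C$, contrary to regularity. Since $\Theta$ is compact, it follows that there are $\hat x\in C$ and $\beta>0$ such that
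$$\theta\in\Theta,\quad\langle\theta,w\rangle\le\beta\quad\Longrightarrow\quad\langle\theta,f(\hat x-\bar x)\rangle\le-\beta.$$

Fix a large $k$, and put $z=x_k'+s(\operatorname{proj}_{C_k}\hat x-x_k')\in C_k$ with $s>0$ small. Let $\theta\in\operatorname{ext}\Theta$.

- If $\langle\theta,w\rangle\le\beta$, Lemma 2.5 gives $\langle\theta,f_k(z)\rangle<\langle\theta,f_k(x_k')\rangle\le\langle\theta,f_k(x_k)\rangle$.
- If $\langle\theta,w\rangle>\beta$, then $\langle\theta,w_k\rangle\ge\beta\|w_k\|/2$. Hence $\langle\theta,f_k(z)\rangle<\langle\theta,f_k(x_k)\rangle$ for small $s$, uniformly in such $\theta$.

Thus $f_k(z)\prec f_k(x_k)$, which contradicts weak efficiency. $\square$

We now return to semi-infinite problems.

**Corollary 3.3.** (i) *Let $p=(f,g)\in P_c$, and let $C(\cdot)$ be lsc at $p$. If every efficient solution is pinned for $(f,C(p))$, then $\mathcal S$ is lsc at $p$ relative to $P_c$.*

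(ii) *Let $p$ be canonical and $\bar x\in\mathcal S(p)$. Then*
$$\bar x\text{ is pinned}\iff\bar x\text{ is stable relative to }P_c\iff\bar x\text{ is stable relative to }P_b.$$
*In particular, $\mathcal S$ is lsc at $p$ relative to either space exactly when all efficient solutions are pinned.*

(iii) *In* (ii), *suppose also that $f$ is onto, $K$ has no half-line factor and $\bar x$ is regular. Then these properties are equivalent to stability relative to $P$.*

**Proof.** The map $C(\cdot)$ has closed graph [6, Lemma 2.3(a)]. So if it is lsc at $p$, convergence to $p$ in $P$ implies convergence of the associated pairs. Theorem 3.1 gives (i).

For (1.2), the function $\sup_t g(\cdot,t)$ is convex and negative at $0$. Hence $C(\cdot)$ is lsc at $p$ by [6, Lemma 2.3(b)]. If compact convex sets $C_k$ converge to the compact set $C$, they converge in Hausdorff distance. Their support functions $b_k$ then converge to $1$ uniformly on $T$, and $C_k=\{x\mid\langle t,x\rangle\le b_k(t)\ \forall t\in T\}$. So stability relative to $P_b$ implies Theorem 3.1(d). Now (ii) and (iii) follow from Theorems 3.1 and 3.2. $\square$

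**Remark 3.4.** Chuong's theorem holds pointwise: if $C(\cdot)$ is lsc at $p$, a solution $\bar x$ satisfying (U) is stable relative to $P$. Indeed, let $p_k\to p$ and take $x_k\in C(p_k)$ with $x_k\to\bar x$. The closed convex sets $\{x\in C(p_k)\mid f_k(x)\preceq f_k(x_k)\}$ contain $x_k$ and have no cluster point other than $\bar x$. By convexity they shrink to $\bar x$. They are thus eventually compact, and then each contains an efficient solution.

Next we express the criterion through one explicit family of maps into a sphere. Let $f$ be linear. Call $\bar x\in\mathcal S(f,C)$ *ordinary* if $\bar x\in\operatorname{ri}F(\bar x)$ and the restriction of $F$ to $\mathcal S(f,C)$ is lsc at $\bar x$.

For such a point, let $L$ be the linear space parallel to $F(\bar x)$, and put
$$D=C\cap B(\bar x,1),\quad Y=f(D),\quad W_\delta=Y\cap B(f(\bar x),\delta),\quad G(y)=\{x\in D\mid f(x)=y\}.$$
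Fix $\kappa>0$ with $B(\theta_0,2\kappa\|f\|)\subset\operatorname{int}K^*$. The function $\omega(y)=\langle\theta_0,y\rangle+\kappa\|y-f(\bar x)\|^2$ is strictly convex, and its gradient lies in $\operatorname{int}K^*$ on $Y$. For $\lambda>0$ and $y\in Y$ define
$$\pi_\lambda(y)=\operatorname*{argmin}_{y'\in Y}\big(h(y'-y)+\lambda\omega(y')\big).$$
This map is single-valued and continuous, and its values are minimal in $Y$. Comparison with $y'=y$ gives
$$\pi_\lambda(y)\preceq y+\lambda\big(\max_Y\omega-\min_Y\omega\big)e.\tag{3.1}$$
Finally, set
$$\Omega(\bar x,\delta,\lambda)=\{(y,\nu)\in W_\delta\times L\mid\langle\nu,x-\bar x\rangle>0\ \ \forall x\in G(\pi_\lambda(y))\}.$$

**Theorem 3.5.** *Let $f$ be linear and $\bar x$ ordinary. Then $\bar x$ is movable if and only if $L\ne\{0\}$ and there is $\delta>0$ such that, for all sufficiently small $\lambda>0$, the projection*
$$\Omega(\bar x,\delta,\lambda)\to L\setminus\{0\},\qquad(y,\nu)\mapsto\nu,$$
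*is null-homotopic on every compact subset of its domain.*

**Proof.** If $L=\{0\}$, then $\bar x$ is pinned by Remark 2.2. Assume $L\neq\{0\}$, and let $\Pi$ be the orthogonal projection onto $L$. Since $\bar x$ is efficient and $D$ is compact,
$$\sup\{\operatorname{dist}(x,\bar x+L)\mid x\in D,\ f(x)\preceq f(\bar x)+se\}\to0\quad\text{as }s\downarrow0.\tag{3.2}$$

*Necessity.* Take $c$ and $\sigma_\varepsilon$ from Lemma 2.3 with $R=1$. By (3.1) and (3.2), for small $\delta,\lambda,\varepsilon$ the map
$$\nu_\varepsilon(y)=\Pi\big(\sigma_\varepsilon(\pi_\lambda(y))-\bar x\big)$$
has no zero on $W_\delta$. It is null-homotopic in $L\setminus\{0\}$ because $W_\delta$ is convex.

Fix $\delta$, $\lambda$ and a compact set $Q\subset\Omega(\bar x,\delta,\lambda)$. If $y_j\to y$ and $\varepsilon_j\to0$, all cluster points of $\sigma_{\varepsilon_j}(\pi_\lambda(y_j))$ lie in $G(\pi_\lambda(y))$, since $\pi_\lambda(y)$ is minimal. Hence $\langle\nu,\nu_\varepsilon(y)\rangle>0$ on $Q$ for small $\varepsilon$. The linear homotopy between $\nu$ and $\nu_\varepsilon(y)$ avoids zero, which proves the assertion.

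*Sufficiency.* Choose $a\in(0,1/2]$ with $(\bar x+L)\cap B(\bar x,a)\subset F(\bar x)$. Since $\bar x$ is ordinary, there is $\rho\in(0,a/4)$ such that every point of this compact set is within $a/2$ of $F(x)$ whenever $x\in\mathcal S(f,C)\cap B(\bar x,2\rho)$.

Decrease $\delta$ and take $\lambda$ small, so that $G(\pi_\lambda(y))$ lies within $\rho$ of $\bar x+L$ for all $y\in W_\delta$. This is possible by (3.1) and (3.2). Put
$$N=\{y\in W_\delta\mid\|\Pi(x-\bar x)\|\le\rho\text{ for some }x\in G(\pi_\lambda(y))\}.$$
A point $x$ as in this definition lies in $B(\bar x,2\rho)$. It is efficient on $D$, and hence on $C$ by convexity and linearity. Therefore
$$\max_{x'\in G(\pi_\lambda(y))}\langle\nu,x'-\bar x\rangle\ge a/2>\rho\qquad\text{for all }y\in N\text{ and all unit }\nu\in L.\tag{3.3}$$

For $y\in W_\delta\setminus N$, separation gives $\nu\in L$ with $\langle\nu,x-\bar x\rangle>\rho\|\nu\|$ on $G(\pi_\lambda(y))$. These vectors form a convex set, and each remains admissible for nearby $y$. By (F2) and normalization, there is a continuous unit choice $\nu(y)$ on $W_\delta\setminus N$.

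Given $\varepsilon>0$, choose $\gamma>0$ such that $\|y-y'\|<\gamma$ implies $\pi_\lambda(y')\prec\pi_\lambda(y)+\varepsilon e$. Let $Q=\{y\in W_\delta\mid\operatorname{dist}(y,N)\ge\gamma\}$. The graph of $\nu|_Q$ is a compact subset of $\Omega(\bar x,\delta,\lambda)$, so $\nu|_Q$ is null-homotopic. By (F3) it extends to a map $\tau$ from $W_\delta$ to the unit sphere of $L$.

Consider the convex sets
$$\{x\in D\mid f(x)\prec\pi_\lambda(y)+\varepsilon e,\ \ \langle\tau(y),x-\bar x\rangle>\rho\},\qquad y\in W_\delta.$$
They are nonempty for $y\in Q$ by the choice of $\nu$. For $y\notin Q$ they are nonempty by (3.3), applied at a point of $N$ within $\gamma$ of $y$. By (F2) they have a continuous selection $\sigma$.

This selection satisfies $\|\sigma(y)-\bar x\|>\rho$ and $f(\sigma(y))\preceq y+(\varepsilon+O(\lambda))e$. The numbers $\rho,\delta$ do not depend on $\varepsilon,\lambda$. So the maps $r=\sigma\circ f$ show that $\bar x$ is movable. $\square$

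The dependence on homotopy theory cannot be removed.

**Theorem 3.6.** *Let $m\ge2$ and $d\ge1$, and let $\alpha:\mathbb S^{m-2}\to\mathbb S^{d-1}$ be continuous. Let $p_\alpha$ be the canonical problem given by (2.4) with $\Lambda(\xi)=\{\alpha(\xi)\}$. Then $\mathcal S$ is lsc at $p_\alpha$ relative to $P_b$, or relative to $P_c$, if and only if $\alpha$ is not null-homotopic. If $K$ has no half-line factor, the same holds relative to $P$.*

**Proof.** If $\alpha$ is null-homotopic, then $(\bar y,0)$ is movable by Lemma 2.6(a). By Corollary 3.3 it is unstable relative to $P_b$, and hence relative to the larger spaces.

Suppose $\alpha$ is not null-homotopic, and let $\|\bar z\|<1$. If $(\bar y,\bar z)$ were movable, the maps in Lemma 2.6(b) would converge uniformly to $\alpha$. Then $\alpha$ would be null-homotopic in $\mathbb R^d\setminus\{\bar z\}$, which retracts onto $\mathbb S^{d-1}$. This is a contradiction.

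Pinned points form a closed set, so every point of $\{\bar y\}\times\mathbb B^d$ is pinned. These points are also regular, since their only supporting weights are the positive multiples of $-\bar y\in\operatorname{int}K^*$. All other efficient solutions satisfy (U). Corollary 3.3 and Remark 3.4 complete the proof. $\square$

The first example below shows how far stability can be from (U). The other two concern our hypotheses.

**Example 3.7.** Take $m=5$, $d=3$ and the Hopf map
$$\alpha(\zeta_1,\zeta_2)=(2\zeta_1\bar\zeta_2,\ |\zeta_1|^2-|\zeta_2|^2),\qquad(\zeta_1,\zeta_2)\in\mathbb S^3\subset\mathbb C^2.$$
Then $p_\alpha$ is a semialgebraic problem in eight variables at which $\mathcal S$ is lsc relative to $P_c$. One efficient value is attained on a three-dimensional ball, whose center is at distance at least $1$ from every solution satisfying (U). The map $\alpha$ is zero on reduced homology, so stability here rests on $\pi_3(\mathbb S^2)\ne0$.

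**Example 3.8.** The condition on $K$ in Theorems 3.2 and 3.6 is sharp. Let $K=\mathbb R_+\times K'$ with $m\ge2$, and let $\alpha$ be not null-homotopic. Keep the constraints of $p_\alpha$ and put $f_k(y,z)=(\varphi_k(y_1),y_2,\dots,y_m)$. Here the functions $\varphi_k$ are continuous, nondecreasing, constant near $\bar y_1$, and converge uniformly to the identity. Each $f_k$ is $K$-quasiconvex.

Since $\bar y_1<0$, a slight increase of $\bar y_1$ moves $\bar y$ into $\operatorname{int}\mathbb B^m$. The remaining components can then be strictly improved, so all points $(\bar y,z)$ are dominated for $f_k$. Feasible points outside $\mathcal S(p_\alpha)$ are strictly dominated for $f$, and so remain dominated for $f_k$. Thus all perturbed solutions have $\|z\|=1$, and the pinned regular point $(\bar y,0)$ is unstable relative to $P$.

**Example 3.9.** Minimize $x_1$ over $[-1,1]^2$, described by its four facet inequalities. Every solution is movable along the optimal edge, yet stable under perturbation of the four right-hand sides. So Corollary 3.3(ii) does not extend to arbitrary linear descriptions. Likewise, $f=0$ on a ball shows that the range condition is needed for (d)$\Rightarrow$(a) in Theorem 3.1.

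## 4. Deciding lower semi-continuity

Semialgebraic input is given by polynomial formulas with rational coefficients. We use quantifier elimination, triangulation and Hardt's triviality theorem, which hold over every real closed field [1]. We also use two results of computational topology.

- **(F5)** (Filakovský and Vokřínek [9, Theorem A].) It is decidable whether two simplicial maps from a finite complex to a finite simply connected complex are homotopic. Their theorem concerns pointed homotopy, which is equivalent to free homotopy for such targets.
- **(F6)** (Čadek, Krčál, Matoušek, Vokřínek and Wagner [3, Theorem 1.1(a)].) For a fixed triangulation of $\mathbb S^2$, the following problem is undecidable. Given finite complexes $A\subset X$ with $\dim X=4$ and a simplicial map $\alpha:A\to\mathbb S^2$, does $\alpha$ extend continuously to $X$?

**Theorem 4.1.** *There is an algorithm which, given a semialgebraic ordering cone $K$, a nonempty closed convex semialgebraic set $C$ and a rational linear map $f$, decides whether every point of $\mathcal S(f,C)$ is pinned. In particular, for semialgebraic canonical problems, lower semi-continuity of $\mathcal S$ relative to $P_b$ or $P_c$ is decidable.*

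**Proof.** *Step 1: ordinary points suffice.* The set $\mathcal S=\mathcal S(f,C)$ is semialgebraic. Its points with $x\in\operatorname{ri}F(x)$ form a dense semialgebraic subset. This subset contains a relatively open dense set, because its complement is a finite union of locally closed sets with empty relative interior.

The set $C\setminus\mathcal S$ is $\sigma$-compact, so $\mathcal S$ is a Baire space. The restriction of $F$ to $\mathcal S$ has closed graph, and is therefore lsc outside a meager subset [15, Theorem 5.55]. Thus ordinary points are dense in $\mathcal S$. Since movability is an open condition, it suffices to decide whether some ordinary point is movable.

*Step 2: finitely many topological questions.* Consider the inclusions
$$\Omega(\bar x,\delta,\lambda)\ \subset\ W_\delta\times(L\setminus\{0\}),\tag{4.1}$$
where $\bar x$ is ordinary, $L\ne\{0\}$ and $\delta,\lambda>0$. Choose $e,\theta_0,\kappa$ rational. All objects involved have first-order definitions, so (4.1) is a semialgebraic family with a computable description.

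Call $(\bar x,\delta,\lambda)$ *trivial* if (4.1) is null-homotopic on compact subsets. Since $W_\delta$ is convex, this is the condition on the projection in Theorem 3.5. It depends only on the homeomorphism type of the pair (4.1).

Hardt's theorem partitions the parameters into finitely many semialgebraic sets on which that type is constant. Choose a real algebraic parameter in each set, and triangulate its pair after making it bounded by a semialgebraic homeomorphism. The partition, its trivializations and the triangulations can be found by exhaustive search. They exist over the real algebraic numbers, and the correctness of a candidate is a first-order sentence.

*Step 3: deciding these questions.* A union of open simplices deformation retracts onto the subcomplex of the barycentric subdivision spanned by their barycenters. So triviality of a sample parameter means that an explicit inclusion $X\subset X'$ of finite complexes is null-homotopic. Here $X'$ has the homotopy type of $\mathbb S^{l-1}$, where $l=\dim L$.

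For $l=1$, check whether $X$ meets at most one component of $X'$. For $l=2$, check whether the inclusion induces zero on $H^1(\,\cdot\,;\mathbb Z)$. For $l\ge3$, apply (F5).

We now have a semialgebraic description of the trivial parameters. By Theorem 3.5, some ordinary point is movable exactly when
$$\exists\bar x\ \ \exists\delta>0\ \ \exists\lambda_0>0\ \ \forall\lambda\in(0,\lambda_0):\quad(\bar x,\delta,\lambda)\text{ is trivial}.$$
Quantifier elimination decides this sentence. $\square$

The algorithm inspects only ordinary solutions. No algorithm handles arbitrary ones.

**Theorem 4.2.** *Fix $m\ge11$ and any ordering cone $K\subset\mathbb R^m$. Let $f(y,z)=y$ on $\mathbb R^m\times\mathbb R^4$, and let $\bar x=(\bar y,0)$ with $\bar y$ as in (2.4). No algorithm, given the semialgebraic index set of a canonical problem with objective $f$ and efficient solution $\bar x$, decides whether $\bar x$ is stable relative to $P_b$. The same holds relative to $P_c$ and, if $K$ has no half-line factor, relative to $P$.*

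**Proof.** Let $(X,A,\alpha)$ be an instance of (F6). Identify the target with the round sphere by a fixed semialgebraic homeomorphism with algebraic coefficients. Regard $\mathbb S^2\subset\mathbb B^3\subset\mathbb B^4$, with last coordinate zero.

*Construction.* Embed $X$ in $\mathbb R^9\subset\mathbb R^{m-2}$ by placing its vertices at distinct rational points of the moment curve. Triangulate a cube containing $X$ in its interior so that subdivisions of $X$ and $A$ are full subcomplexes. This can be done effectively by hyperplane cuts and barycentric subdivisions.

Let $b_X$ be the sum of the barycentric coordinates at vertices of $X$. Discarding the other coordinates and normalizing gives a retraction $q_X:\{b_X>0\}\to X$. Define $b_A$ and $q_A$ in the same way. The sets
$$O_A=\{b_A>1/2\}\ \subset\ O_X=\{b_X>1/2\}$$
are open neighborhoods of $A$ and $X$.

Identify $\mathbb R^{m-2}\cup\{\infty\}$ with $\mathbb S^{m-2}$ by stereographic projection, and put
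$$\Lambda(\xi)=\begin{cases}\{\alpha(q_A(\xi))\},&\xi\in O_A,\\ \mathbb B^3,&\xi\in O_X\setminus O_A,\\ \mathbb B^4,&\xi\notin O_X.\end{cases}$$
This multifunction is semialgebraic, with closed graph and nonempty convex values. By Carathéodory's theorem and quantifier elimination, we can compute descriptions of $C_\Lambda$ and $T=\operatorname{bd}C_\Lambda^\circ$. The point $\bar x$ is efficient and regular. By Corollary 3.3 and (F6), it remains to prove that $\bar x$ is movable if and only if $\alpha$ extends to $X$.

*Suppose that $\alpha$ has an extension $\bar\alpha$.* For $\xi\in\operatorname{cl}O_A$, the points $q_X(\xi)$ and $q_A(\xi)$ lie in a common simplex of $X$. Hence $\bar\alpha\circ q_X$ and $\alpha\circ q_A$ are homotopic on $\operatorname{cl}O_A$. By (F3), $\alpha\circ q_A$ extends from $\operatorname{cl}O_A$ to a map $\psi:\operatorname{cl}O_X\to\mathbb S^2$. By Tietze's theorem, extend it further to $\psi:\mathbb S^{m-2}\to\mathbb B^3$. Then
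$$\tau=\big(\psi,\sqrt{1-\|\psi\|^2}\big)$$
is a continuous selection of $\Lambda$ with values in a hemisphere of $\mathbb S^3$. It is null-homotopic, so $\bar x$ is movable by Lemma 2.6(a).

*Suppose that $\bar x$ is movable.* Take the maps $z_j$ of Lemma 2.6(b), with $\|z_j\|\ge c'$. Their last coordinates tend to zero uniformly on $X$, and $z_j\to\alpha$ uniformly on $A$. For large $j$, the first three coordinates therefore do not vanish simultaneously on $X$. Normalizing them gives a map $X\to\mathbb S^2$ whose restriction to $A$ is homotopic to $\alpha$. By (F3), $\alpha$ extends to $X$. $\square$
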